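\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ft}{^{\mathrm{ft}}}
\DeclareMathOperator{\const}{const}
\newcommand{\rw}{\widehat{r}}
\newcommand{\fw}{\widehat{f}}
\newcommand{\mw}{\widehat{m}}
\newcommand{\ophi}{\overline{\varphi}_{j,n}}
\newcommand{\uphi}{\underline{\varphi}_{j,n}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof, and a correction, of the optimal rate in partial heteroscedastic deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
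\maketitle

\begin{abstract}
\noindent We study pointwise estimation of a regression function of two covariates, one observed exactly and the other with heteroscedastic error. The main theorem of \citet{T26} asserts an upper bound for a kernel estimator and a matching minimax lower bound. We give a short proof of the upper bound. The lower bound cannot be proved as stated: we show that it is false. We then prove the two natural corrected versions. The announced rate is optimal when the smoothness index $\beta$ of the class is replaced by $\beta-1/2$, and a strictly faster rate is optimal on the original class. All these results follow from one pair of finite-sample inequalities, whose proofs are elementary and self-contained.
\end{abstract}

\section{Introduction}\label{intro}

When a covariate is recorded with error, ordinary kernel regression estimates the wrong function. The usual remedy is the deconvolution kernel of \citet{CH88} and \citet{SC90}. Its optimal rates were found by \citet{F91} for densities and by \citet{FT93} for regression; see \citet{CL13} for multivariate densities. \citet{DM07,DM08} allowed the error law to change from one observation to the next, and \citet{SBS20} treated regression in which only some covariates are contaminated. \citet{T26} combined these two features in the model
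\begin{equation}\label{model}
Y_j=r(X_j,T_j)+\varepsilon_j,\qquad W_j=T_j+U_j,\qquad \Eb(\varepsilon_j|X_j,T_j)=0,\qquad 1\le j\le n.
\end{equation}
Only $(X_j,W_j,Y_j)$ is observed. The triples $(X_j,T_j,Y_j)$ are independent copies of $(X,T,Y)$, where $X$ and $T$ are independent with joint density $f$. The errors $U_j$ are independent of each other and of the triples. Their densities $f_{U_j}$ are known and may depend on $n$.

Write $g\ft(v)=\int e^{ivu}g(u)\,du$, $\phi_j=f_{U_j}\ft$ and $S_n=\sum_{j=1}^n|\phi_j|^2$. Given kernels $K,L$ and bandwidths $h,b$, put $K_h=h^{-1}K(\cdot/h)$, $L_b=b^{-1}L(\cdot/b)$ and
\begin{equation}\label{ell}
\ell_j(u)=\frac1{2\pi}\int e^{-ivu}L\ft(bv)\frac{\phi_j(-v)}{S_n(v)}\,dv .
\end{equation}
Thiam's estimator is $\rw_n=\mw_n/\fw_n$ (say $0$ if $\fw_n=0$), where
\[
\mw_n(x,t)=\sum_{j=1}^nY_jK_h(x-X_j)\ell_j(t-W_j),\qquad
\fw_n(x,t)=\sum_{j=1}^nK_h(x-X_j)\ell_j(t-W_j).
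\]
The main result of that paper, its Theorem~2, gives a pointwise rate for $\rw_n$ and states that no estimator does better. We prove the first statement, disprove the second, and prove the correct optimality statements under the same assumptions on the errors.

The closest earlier argument is that of \citet{DM07,DM08}, which Thiam follows. Its lower bound passes from the overlap of two product densities to Hellinger affinities by Le Cam's inequality, bounds each affinity away from zero, takes logarithms, and compares with $\chi^2$-distances. Thiam refers to \citet{DM07} for the final estimate. We use a response with two values, so that the likelihood ratio is an explicit product, and we replace this chain by a computation of its second moment. For the upper bound, we condition on the latent data to obtain the mean and on the errors to obtain the variance. This avoids all Fourier analysis of the unknown functions and does not use the independence of $X$ and $T$.

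The tools themselves are classical. A heavy-tailed baseline with a perturbation that has no low frequencies goes back to \citet{F91}. Lemma~\ref{weighted} adapts the calculation in the proof of Theorem~2.1 of \citet{DM08}. The second-moment form of the two-point method can be found in \citet[Chapter~2]{Ts09}. Our two-valued response amounts to keeping only the sign of the response used by \citet{T26}.

Section~\ref{results} states the assumptions and results, Section~\ref{examples} works out two examples, and Section~\ref{proofs} contains the proofs.

\section{Assumptions and main results}\label{results}

Fix a point $z_0=(x_0,t_0)$ and a compact rectangle $R$ containing it in its interior. For an integer $s\ge1$, let $[g]_s$ be the supremum over $R$ of the absolute values of the partial derivatives of $g$ of order $s$. For other $s>0$, let $[g]_s$ be the largest H\"older constant on $R$, with exponent $s-\lfloor s\rfloor$, of the derivatives of order $\lfloor s\rfloor$. Set
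\[
\F_{s,C}=\bigl\{g\in\mathcal C^0(\R^2):\ g,\,g\ft\in L_1(\R^2),\ [g]_s\le C\bigr\}.
\]
For integer $s$ this is the class of \citet{T26}, and for other $s$ it is the usual extension. Put $m=rf$ and $\tau^2(x,t)=\var(Y|X=x,T=t)$. With positive constants $C_1,\dots,C_6$, where necessarily $C_6\le C_3$, we assume:
\begin{enumerate}[label=(\textbf{B\arabic*})]
\item\label{B1} $m\in\F_{s,C_1}$.
\item\label{B2} $f\in\F_{s,C_1}$.
\item\label{B3} $\|r^2f\|_\infty\le C_2$, $\|f\|_\infty\le C_3$ and $\|\tau^2f\|_\infty\le C_4$.
\item\label{B4} $K$ and $L$ are bounded kernels of order $k\ge s$, and $L\ft$ vanishes outside $[-1,1]$.
\item\label{B5} $\|r\|_\infty\le C_5$ and $f(z_0)\ge C_6$.
\end{enumerate}
A kernel of order $k$ has integral one, vanishing moments of orders $1,\dots,k-1$, and a finite absolute moment of order $k$. We write $\F_s$ for the set of laws of $(X,T,Y)$ that satisfy \ref{B1}--\ref{B3} and \ref{B5}.

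These are Thiam's conditions, except that \ref{B4} is required there with $k\ge2s$. We have made explicit three conventions used in that paper's proof: the kernels are bounded, smoothness holds in a neighbourhood of $z_0$, and the law of the regression noise may vary within the class.

For the errors we use the conditions of \citet{DM08}, as Thiam does. There are constants $\alpha,C,c_1>0$, $c_2\ge1$, $M\ge0$ and positive nonincreasing functions $\uphi,\ophi$ such that, for all $j$ and $n$:
\begin{enumerate}[label=(\textbf{C\arabic*})]
\item\label{C1} $\Pb(|U_j|\le\alpha)\ge C$.
\item\label{C2} $|\phi_j(v)|\ge\uphi(M)$ for $|v|\le M$.
\item\label{C3} $\uphi(v)\le|\phi_j(v)|\le\ophi(v)$ for $v>M$.
\item\label{C4} $|\phi_j'(v)|\le\ophi(v)$ for $v>M$.
\item\label{C5} $\uphi(v)\ge c_1\ophi(c_2v)$ for $v>0$.
\end{enumerate}
Since $\phi_j(-v)=\overline{\phi_j(v)}$, conditions \ref{C3} and \ref{C4} also control negative frequencies. For a frequency $a>0$, define
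\[
\Sigma_n(a)=\sum_{j=1}^n\ophi(a)^2,\qquad B(a)=a^{-2s},\qquad V_n(a)=\frac{a^2}{\Sigma_n(a)} .
\]
Throughout, $h=cb$ for a fixed $c>0$. The symbol $\const$ stands for positive numbers that depend only on $s$, $c$, $z_0$, $R$, the kernels and the constants in the assumptions. Our first result bounds the squared error from above by the sum of $B$ and $V_n$, and from below by their minimum.

\begin{theorem}\label{finite}
Let $s>0$ and assume \ref{B4} and \ref{C1}--\ref{C5}. The following hold for all $n\ge1$ and $a\ge c_2(M+1)$.
\begin{enumerate}
\item If $b=c_2/a$, then for $0<\eta\le1$,
\[
\sup_{\F_s}\Pb\bigl[|\rw_n(z_0)-r(z_0)|^2>\eta\bigr]\le\const\cdot\,\frac{B(a)+V_n(a)}{\eta}.
\]
\item If $C_1$ exceeds a threshold depending only on $s$ and $C_6$, there is $C_9>0$, independent of $n$ and $a$, such that every estimator $\widetilde r_n$ satisfies
\[
\sup_{\F_s}\Pb\bigl[|\widetilde r_n(z_0)-r(z_0)|^2>C_9\min\{B(a),V_n(a)\}\bigr]\ge\frac14 .
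\]
\end{enumerate}
\end{theorem}

We now turn to rates. Call $\rho_n$ an \emph{upper rate} for $\rw_n$ on $\F_s$ if
\[
\limsup_{n\to\infty}\,\sup_{\F_s}\Pb\bigl[|\rw_n(z_0)-r(z_0)|^2>d\rho_n\bigr]\le\const\cdot\, d^{-1}\qquad\text{for all }d>0,
\]
and a \emph{lower rate} on $\F_s$ if, for some $C_9>0$ and every sequence of estimators,
\[
\liminf_{n\to\infty}\,\sup_{\F_s}\Pb\bigl[|\widetilde r_n(z_0)-r(z_0)|^2>C_9\rho_n\bigr]\ge\const .
\]
Suppose that, for some $\beta>1/2$, $C_8\ge C_7>0$ and $a_n\uparrow\infty$,
\begin{equation}\label{balance}
C_7a_n^{1+2\beta}\le\Sigma_n(a_n)\le C_8a_n^{1+2\beta}\qquad\text{for all }n.
\end{equation}
In this language, Theorem~2 of \citet{T26} asserts that $a_n^{1-2\beta}$ is an upper rate on $\F_\beta$ when $b=c_2/a_n$, and a lower rate on $\F_\beta$ when $C_1$ is large. The correct statement is as follows.

\begin{theorem}\label{rates}
Assume \ref{C1}--\ref{C5}, \eqref{balance}, and \ref{B4} with $k\ge\beta$.
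\begin{enumerate}
\item With $b=c_2/a_n$, the sequence $a_n^{1-2\beta}$ is an upper rate on $\F_\beta$ and on $\F_{\beta-1/2}$.
\item For large $C_1$, it is a lower rate on $\F_{\beta-1/2}$.
\item Let $\lambda_n=\sup\{a>0:\Sigma_n(a)\ge a^{2+2\beta}\}$. On $\F_\beta$, the sequence $\lambda_n^{-2\beta}$ is an upper rate when $b=2c_2/\lambda_n$, and a lower rate for large $C_1$. Moreover,
\begin{equation}\label{gap}
\lambda_n^{-2\beta}=O\bigl(a_n^{1-2\beta}\,a_n^{-1/(1+\beta)}\bigr).
\end{equation}
\item For no value of $C_1$ is $a_n^{1-2\beta}$ a lower rate on $\F_\beta$. Indeed, with $b=2c_2/\lambda_n$,
\begin{equation}\label{fails}
\sup_{\F_\beta}\Pb\bigl[|\rw_n(z_0)-r(z_0)|^2>C_9a_n^{1-2\beta}\bigr]\longrightarrow0\qquad\text{for every }C_9>0.
\end{equation}
\end{enumerate}
\end{theorem}

Part 1 contains Thiam's upper bound. Parts 1 and 2 give the optimality theorem with its rate, its bandwidths and condition \eqref{balance} unchanged. Part 3 gives it with its class unchanged.

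The gap in the original proof can be located. The two regression functions $r_0,r_1$ compared there differ at $z_0$ by a constant multiple of $a_n^{-\beta}$. The number $D=\inf_n a_n^{2\beta-1}|r_0(z_0)-r_1(z_0)|^2/4$, which plays the role of $C_9$, is therefore zero.

\section{Examples}\label{examples}

We compute the rates for Laplace and normal errors, the two families in Thiam's simulations. Let the scales satisfy $1\le\sigma_j^2\le2$, for instance $\sigma_j^2=1+j/n$. Then \ref{C1} holds, and \ref{C2}--\ref{C5} hold with $M=0$ and the following choices.
\begin{itemize}
\item Laplace errors, $\phi_j(v)=(1+\sigma_j^2v^2)^{-1}$: take $\ophi(v)=2/(1+v^2)$, $\uphi=\ophi/4$, $c_1=1/4$ and $c_2=1$. Then $\Sigma_n(a)=4n(1+a^2)^{-2}$.
\item Normal errors, $\phi_j(v)=e^{-\sigma_j^2v^2/2}$: take $\ophi(v)=2e^{-v^2/4}$, $\uphi(v)=e^{-v^2}$, $c_1=1/2$ and $c_2=2$. Then $\Sigma_n(a)=4ne^{-a^2/2}$.
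\end{itemize}
In both cases the root $a_n$ of $\Sigma_n(a)=a^{1+2\beta}$ satisfies \eqref{balance}, and Theorem~\ref{rates} gives Table~\ref{tab}. For example, with Laplace errors and $\beta=2$, the announced lower rate is $n^{-1/3}$, whereas $\rw_n$ itself attains $n^{-2/5}$.

\begin{table}[htb]
\centering
\begin{tabular}{lcc}
\toprule
&\textbf{Laplace errors}&\textbf{Normal errors}\\
\midrule
$a_n^{1-2\beta}$, optimal on $\F_{\beta-1/2}$&$n^{-(2\beta-1)/(2\beta+5)}$&$(\log n)^{1/2-\beta}$\\
$\lambda_n^{-2\beta}$, optimal on $\F_\beta$&$n^{-\beta/(\beta+3)}$&$(\log n)^{-\beta}$\\
\bottomrule
\end{tabular}
\caption{Orders of the minimax squared error at $z_0$.}\label{tab}
\end{table}

\subsection*{Conclusion}
With suitable bandwidths, the partial deconvolution estimator is rate optimal at every smoothness $s>0$. The rate is found by balancing $\Sigma_n(a)$ against $a^{2+2s}$, where each of the two covariates contributes one unit to the exponent. Condition \eqref{balance} is this balance for $s=\beta-1/2$.

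\section{Proofs}\label{proofs}

After a translation we may take $z_0=(0,0)$. In the two lemmas and in the proof of Theorem~\ref{finite}, we fix $n$ and $a\ge c_2(M+1)$ and work under the assumptions of that theorem.

\begin{lemma}\label{mse}
If $b=c_2/a$, then for every law in $\F_s$,
\[
\Eb|\mw_n(z_0)-m(z_0)|^2+\Eb|\fw_n(z_0)-f(z_0)|^2\le\const\cdot\,\{B(a)+V_n(a)\}.
\]
\end{lemma}

\subsection*{Proof of Lemma \ref{mse}}
For $|v|\le1/b=a/c_2$, conditions \ref{C2}, \ref{C3} and \ref{C5} give $|\phi_j(v)|\ge\uphi(a/c_2)\ge c_1\ophi(a)$. Hence
\begin{equation}\label{Sn}
S_n(v)\ge c_1^2\,\Sigma_n(a)\qquad\text{for }|v|\le1/b.
\end{equation}
In particular, $\ell_j$ is well defined, real and bounded. We treat both estimators at once. Let $(Z_j,g)$ be $(Y_j,m)$ or $(1,f)$, and put
\[
\widehat g=\sum_{j=1}^nZ_jK_h(-X_j)\,\ell_j(-T_j-U_j).
\]

\emph{Variance.} By \ref{B3}, $\Eb(Z_j^2|X_j=x,T_j=t)f(x,t)\le\const$. Conditionally on $U_j$, which only translates $\ell_j$, the $j$th term therefore has second moment at most $\const\|K_h\|_2^2\|\ell_j\|_2^2$. Summing over $j$ and using Parseval's identity and \eqref{Sn}, we get
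\[
\var\widehat g\le\frac{\const}{h}\int_{|v|\le1/b}\frac{dv}{S_n(v)}\le\const V_n(a).
\]

\emph{Bias.} By \eqref{ell}, $\sum_j\Eb\,\ell_j(u-U_j)=(2\pi)^{-1}\int e^{-ivu}L\ft(bv)\,dv=L_b(u)$. Integrating out the errors first thus gives
\[
\Eb\,\widehat g=\iint K(u)L(v)\,g(-hu,-bv)\,du\,dv .
\]
By Taylor's formula, there is a polynomial $Q$ of degree less than $s$ with $|g(z)-Q(z)|\le\const|z|^s$ on $R$. This inequality extends to $\R^2$. Indeed, $|g|\le\const$ everywhere by \ref{B3} and \ref{B5}, so $Q$ is bounded by a constant on $R$, and hence so are its coefficients. Outside $R$, where $|z|$ is bounded away from zero, it follows that $|g(z)|+|Q(z)|\le\const|z|^s$. By \ref{B4}, the double integral with $Q$ in place of $g$ equals $Q(z_0)=g(z_0)$. Therefore
\[
|\Eb\,\widehat g-g(z_0)|\le\const\iint|K(u)L(v)|\,(|hu|+|bv|)^s\,du\,dv\le\const a^{-s},
\]
which proves the lemma.\hfill$\square$

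\bigskip
For the lower bound we fix two functions. Let $p$ be the centred Cauchy density, scaled so that $p(0)^2=C_6$. Let $H$ be a function whose Fourier transform is real, even, infinitely differentiable, supported in $\{1\le|v|\le2\}$, and has integral $2\pi$. Then $H$ is a real Schwartz function with $H(0)=1$. Since $a\ge1$,
\begin{equation}\label{dom}
|H(au)|\le\const p(au)\le\const p(u).
\end{equation}
Define $p_j(w)=\Eb\,p(w-U_j)$ and $q_j(w)=\Eb\,H(a(w-U_j))$.

\begin{lemma}\label{weighted}
For every $j$, we have $\int q_j^2/p_j\le\const a^{-1}\ophi(a)^2$.
\end{lemma}

\subsection*{Proof of Lemma \ref{weighted}}
By \ref{C1}, $p_j(w)\ge C\min_{|u|\le\alpha}p(w-u)\ge\const\,(1+w^2)^{-1}$. The transform $q_j\ft(v)=a^{-1}H\ft(v/a)\phi_j(v)$ vanishes unless $a\le|v|\le2a$. By \ref{C3} and \ref{C4}, both it and its derivative are bounded by $\const a^{-1}\ophi(a)$. Parseval's identity now gives
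\[
\int\frac{q_j^2}{p_j}\le\const\int(1+w^2)q_j(w)^2dw=\const\int\bigl(|q_j\ft|^2+|(q_j\ft)'|^2\bigr)\le\const a^{-1}\ophi(a)^2,
\]
as required.\hfill$\square$

\subsection*{Proof of Theorem \ref{finite}}
\emph{Part 1.} Evaluate all functions at $z_0$. If both $|\mw_n-m|$ and $|\fw_n-f|$ are at most $C_6\sqrt\eta/(2+2C_5)$, then \ref{B5} gives $\fw_n\ge C_6/2$ and
\[
|\rw_n-r|=\frac{|(\mw_n-m)-r(\fw_n-f)|}{\fw_n}\le\sqrt\eta .
\]
The claim follows from Markov's inequality and Lemma~\ref{mse}.

\medskip\noindent
\emph{Part 2.} Put $y_0=(C_4/C_6)^{1/2}$ and $\delta=\gamma\min\{B(a),V_n(a)\}^{1/2}$. Here $\gamma>0$ will be chosen small, independently of $n$ and $a$, and no $\const$ below depends on it. For $\theta\in\{0,1\}$, define the law $\Pb_\theta$ by
\[
f(x,t)=p(x)p(t),\qquad r_\theta(x,t)=\theta\delta\,\frac{H(ax)H(at)}{p(x)p(t)},
\]
\[
\Pb_\theta(Y=\pm y_0\,|\,X,T)=\frac12\Bigl(1\pm\frac{r_\theta(X,T)}{y_0}\Bigr).
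\]
Since $\delta\le\gamma a^{-s}\le\gamma$, we have $\|r_\theta\|_\infty\le\const\gamma$ by \eqref{dom}. For small $\gamma$ these are therefore probabilities, the regression function is $r_\theta$, and $\tau^2f\le y_0^2C_6=C_4$. The function $r_\theta f$ is a Schwartz function, and $[r_\theta f]_s\le\const\delta a^s\le\const\gamma$ by scaling. Finally, $\|f\|_\infty=f(z_0)=C_6$, $f\ft$ is integrable, and each derivative of $f$ is bounded on $\R^2$. Thus both laws belong to $\F_s$ once $C_1\ge[f]_s$ and $\gamma$ is small.

Under $\Pb_\theta$, the density of $(X_j,W_j,Y_j)$ at $(x,w,\pm y_0)$ is
\[
\tfrac12\bigl\{p(x)p_j(w)\pm\theta\delta y_0^{-1}H(ax)q_j(w)\bigr\}.
\]
The likelihood ratio of the observed sample is therefore
\[
\Lambda=\prod_{j=1}^n(1+\xi_j),\qquad \xi_j=\frac{\delta Y_j}{y_0^2}\,\frac{H(aX_j)}{p(X_j)}\,\frac{q_j(W_j)}{p_j(W_j)} .
\]
Under $\Pb_0$, $Y_j$ is symmetric and independent of $(X_j,W_j)$, so the independent variables $\xi_j$ are centred. By \eqref{dom}, $\int H(ax)^2/p(x)\,dx\le\const\int|H(ax)|\,dx\le\const a^{-1}$. With Lemma~\ref{weighted}, this gives
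\[
\sum_{j=1}^n\Eb_0\xi_j^2=\frac{\delta^2}{y_0^2}\int\frac{H(ax)^2}{p(x)}\,dx\;\sum_{j=1}^n\int\frac{q_j^2}{p_j}\le\const\frac{\delta^2}{V_n(a)}\le\const\gamma^2\le\log2
\]
for small $\gamma$. Hence $\Eb_0\Lambda^2=\prod_j(1+\Eb_0\xi_j^2)\le2$, that is, $\var_0\Lambda\le1$.

Let $A=\{\widetilde r_n(z_0)>\delta/2\}$. By the Cauchy--Schwarz inequality,
\[
\Pb_1(A)-\Pb_0(A)=\operatorname{Cov}_0(\Lambda,\mathbf 1_A)\le\tfrac12,
\]
so $\Pb_0(A)\ge1/4$ or $\Pb_1(A^c)\ge1/4$. Since $r_\theta(z_0)=\theta\delta$, under one of the two laws the error is at least $\delta/2$ with probability at least $1/4$. This proves the claim with $C_9=\gamma^2/5$.\hfill$\square$

\subsection*{Proof of Theorem \ref{rates}}
By \eqref{balance}, $C_8^{-1}a_n^{1-2\beta}\le V_n(a_n)\le C_7^{-1}a_n^{1-2\beta}$. For large $n$, $B(a_n)$ equals $a_n^{1-2\beta}$ if $s=\beta-1/2$ and is smaller if $s=\beta$. Parts 1 and 2 are thus Theorem~\ref{finite} with $a=a_n$ and $\eta=da_n^{1-2\beta}$.

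Now let $s=\beta$. Since $\Sigma_n$ is positive and nonincreasing, we have $0<\lambda_n<\infty$, with $V_n\le B$ on $(0,\lambda_n)$ and $V_n\ge B$ on $(\lambda_n,\infty)$. Put $u_n=(C_7a_n^{1+2\beta})^{1/(2+2\beta)}$. For large $n$ we have $u_n\le a_n$, so
\[
\Sigma_n(u_n)\ge\Sigma_n(a_n)\ge u_n^{2+2\beta}.
\]
Hence $\lambda_n\ge u_n\to\infty$. This gives \eqref{gap}, because $\beta(1+2\beta)/(1+\beta)=2\beta-1+1/(1+\beta)$. The rest of Part 3 is Theorem~\ref{finite}, with $a=\lambda_n/2$ and $\eta=d\lambda_n^{-2\beta}$ for the upper rate, and with $a=2\lambda_n$ for the lower rate.

Finally, for any $C_9,d>0$, \eqref{gap} shows that $C_9a_n^{1-2\beta}\ge d\lambda_n^{-2\beta}$ for large $n$. By Part 3, the upper limit of the left side of \eqref{fails} is at most $\const\cdot\,d^{-1}$. Letting $d\to\infty$ proves Part 4.\hfill$\square$

\end{document}
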